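# A DICHOTOMY FOR WELL-POSED CONCAVE/CONVEX SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many saddle point problems are well-posed in the sense of Caprari and Lucchetti. We consider the uniformly continuous concave/convex functions on a product of two bounded closed convex subsets of Banach spaces, with the uniform metric. If one of the sets is weakly compact, the ill-posed problems form a σ-porous set. If neither is, we show that even the problems having a value form a nowhere dense set. If moreover one of the two sets is separable, this set is porous with a universal constant: within distance $r$ of any problem there is one with duality gap at least $r/26$. For concave/convex functions on whole spaces, bounded on bounded sets and topologized by uniform convergence on these sets, the typical problem is well-posed if one of the spaces is reflexive, and has no value otherwise.

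*2020 Mathematics Subject Classification.* 49K40, 49J35, 46B10, 54E52.

*Key words and phrases.* Saddle point, well-posedness, duality gap, porosity, weak compactness.

## 1. Introduction

Let $C$ and $D$ be nonempty closed convex subsets of real Banach spaces $X$ and $Y$. Let $(\mathcal F,d)$ be a complete metric space of continuous functions $f:C\times D\to\mathbb R$ which are *concave/convex*, that is, concave in the first variable and convex in the second. For $f\in\mathcal F$ put
$$\alpha_f(x)=\inf_{y\in D}f(x,y),\qquad \beta_f(y)=\sup_{x\in C}f(x,y),\qquad \omega_f(x,y)=\beta_f(y)-\alpha_f(x).$$
The function $\omega_f$ is nonnegative, and its zeros are the saddle points of $f$. The problem of finding them is denoted by $S(f)$. Its *duality gap* is
$$\gamma(f)=\inf\omega_f=\inf_y\sup_x f(x,y)-\sup_x\inf_y f(x,y),$$
and $S(f)$ *has a value* when $\gamma(f)=0$.

Building on [CM], Caprari and Lucchetti introduced the following notion.

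**Definition 1.1** ([CL, Definition 1.3]). The problem $S(f)$ is *well-posed* if:

1. $f$ has exactly one saddle point $(\bar x,\bar y)$;
2. whenever $f_n\to f$ in $\mathcal F$, the gap $\gamma(f_n)$ is eventually finite, and $\omega_{f_n}(x_n,y_n)-\gamma(f_n)\to0$ implies $(x_n,y_n)\to(\bar x,\bar y)$.

For a function $h$ bounded below write $h^a=\{h\le\inf h+a\}$, and set
$$T_f^a=\bigcup\{\omega_g^a:\ g\in\mathcal F,\ d(f,g)\le a\}.$$

**Proposition 1.1** ([CL, Theorems 2.1 and 2.2]). *The problem $S(f)$ is well-posed if and only if*

- (A) $\operatorname{diam}T_f^a\to0$ *as* $a\downarrow0$, *and*
- (B) $\gamma(f)=0$.

Definition 1.1 allows the problems near a well-posed one to have no value. This raises the question studied here. *Does this really happen, and which of (A), (B) does a typical concave/convex function satisfy?*

For convex minimization, well-posedness is typical in every Banach space [BL]. We shall see that saddle point problems behave differently. Take $C,D$ bounded, and let $\mathcal F$ consist of all uniformly continuous concave/convex functions, with the uniform metric. Then (A) is always typical, and if $C$ or $D$ is weakly compact, (B) holds by Sion's theorem. This half of the answer uses only standard tools.

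Our main results concern the other half. If neither set is weakly compact, (B) fails on an open dense set (Theorem 3.2). If in addition one of them is separable, every function is within distance $r$ of one with gap at least $r/26$, for every $r>0$ (Theorem 4.1). The constant depends neither on the function nor on how far the sets are from being weakly compact. We also show that $\gamma(f)/2$ is exactly the distance from $f$ to the well-posed problems (Theorem 2.1). In Section 5 we obtain the category dichotomy on whole spaces, for uniform convergence on bounded sets.

That the minimax equality *can* fail without weak compactness is classical. The model is the game in which the larger integer wins [Wa], and the criteria of Grothendieck [Gr] and James [Ja] find this pattern in every bounded closed convex set which is not weakly compact. Simons [Sm] characterized weak compactness by minimax equalities for the duality pairing. These results give particular functions without a value, while we need such functions near an arbitrary one.

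The category results known to us go in the positive direction. They concern saddle points in classes of problems having a value [TYY, Za], or supinf problems, where no value is required [KL, GKR]. Theorem 2.1 is closest to a variational principle of Kamburova, Marinov and Zlateva [KMZ, Theorems 3.3 and 4.3]. In completely regular spaces, they produce a saddle point by a perturbation of size about $\gamma(f)$, which need not preserve convexity.

A subset of a metric space is called *porous* if, for some $\sigma>0$, every ball of radius $r\le1$ contains a ball of radius $\sigma r$ disjoint from it. A countable union of porous sets is *σ-porous*. We say that $f$ is *$L$-Lipschitz* if it is so in each variable. The transposition $f^\top(y,x)=-f(x,y)$ exchanges the roles of $C$ and $D$ and preserves the gap.

## 2. Level sets and the distance from well-posedness

In Sections 2–4 the sets $C,D$ are bounded, and $\mathcal F=\mathcal F(C,D)$ is the space of all uniformly continuous concave/convex functions on $C\times D$. These functions are bounded, and $d(f,g)=\|f-g\|_\infty$ is a complete metric. We write
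$$\mathcal V=\{f:\gamma(f)=0\},\qquad \mathcal W=\{f:S(f)\text{ is well-posed}\}\subset\mathcal V.$$
Since $\|\omega_f-\omega_g\|_\infty\le2\|f-g\|_\infty$, we have
$$|\gamma(f)-\gamma(g)|\le2\|f-g\|_\infty,\qquad T_f^a\subset\omega_f^{5a}\subset(-\alpha_f)^{5a}\times\beta_f^{5a}.\tag{2.1}$$
In particular $\mathcal V$ is closed.

Condition (A) is handled by the usual argument for minimum problems (see [DR]).

**Proposition 2.1.** *The functions $f\in\mathcal F$ which fail (A) form a σ-porous set.*

*Proof.* By (2.1) and transposition, it suffices to show that for each $\varepsilon>0$ the set
$$\mathcal A_\varepsilon=\{f:\operatorname{diam}\beta_f^a>\varepsilon\text{ for all }a>0\}$$
is porous. Given $f\in\mathcal F$ and $t>0$, put $a=t\varepsilon/8$, take $y_0\in\beta_f^a$, and let $g(x,y)=f(x,y)+t\|y-y_0\|$. Then $\|g-f\|_\infty\le t\operatorname{diam}D$. If $\|h-g\|_\infty\le a$ and $y\in\beta_h^a$, then
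$$\beta_f(y)+t\|y-y_0\|=\beta_g(y)\le\beta_g(y_0)+3a\le\inf\beta_f+4a.$$
Thus $\|y-y_0\|\le\varepsilon/2$, and $h\notin\mathcal A_\varepsilon$. □

To study (B) we need two ways of producing concave/convex functions. The first is a Lipschitz variant of the familiar regularization of saddle functions (compare [AW]).

**Lemma 2.1.** *The restrictions to $C\times D$ of Lipschitz concave/convex functions on $X\times Y$ are dense in $\mathcal F$.*

*Proof.* Let $f\in\mathcal F$ and $\varepsilon>0$. Choose $N$ such that
$$|f(u,v)-f(x,y)|\le\varepsilon+N\|x-u\|+N\|y-v\|$$
on $C\times D$. On $X\times Y$ define
$$g(x,y)=\sup_{u\in C}\Big(\inf_{v\in D}\{f(u,v)+N\|y-v\|\}-N\|x-u\|\Big).$$
The inner infimum is concave in $u$, as an infimum of concave functions. It is convex in $y$, as the marginal of a jointly convex function. The symmetric argument shows that $g$ is concave/convex, and $g$ is $N$-Lipschitz. On $C\times D$, the choice $u=x$ gives $g\ge f-\varepsilon$, and the choice $v=y$ gives $g\le f+\varepsilon$. □

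The second construction prescribes what certain strategies guarantee to the two players.

**Lemma 2.2.** *Let $f\in\mathcal F$ be $N$-Lipschitz and let $r\ge0$. Consider families, possibly empty, of points $x_i\in C$ with equi-Lipschitz affine functions $p_i$ on $Y$, and of points $y_j\in D$ with $N$-Lipschitz affine functions $q_j$ on $X$. Suppose that, for all $i,j$,*
$$p_i\le f(x_i,\cdot)+r\ \text{ on }D,\qquad q_j\ge f(\cdot,y_j)-r\ \text{ on }C,\qquad p_i(y_j)\le q_j(x_i).$$
*Let $g=\sup_\pi\Phi_\pi$, where*
$$\Phi_\pi(x,y)=\lambda_0\big(f(u,y)-r\big)+\sum_i\lambda_ip_i(y)-N\Big\|x-\lambda_0u-\sum_i\lambda_ix_i\Big\|\tag{2.2}$$
*and $\pi$ ranges over all choices of $u\in C$ and of finitely supported weights $\lambda_0,\lambda_i\ge0$ with $\lambda_0+\sum_i\lambda_i=1$. Then $g$ is a Lipschitz element of $\mathcal F$, and*
$$\|g-f\|_\infty\le r,\qquad g(x_i,\cdot)\ge p_i,\qquad g(\cdot,y_j)\le q_j.$$

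*Proof.* Putting all the weight on one term gives $g\ge f-r$ and $g(x_i,\cdot)\ge p_i$. With $z=\lambda_0u+\sum\lambda_ix_i$, the hypotheses give
$$\Phi_\pi(x,y)\le f(z,y)+r-N\|x-z\|\le f(x,y)+r,$$
$$\Phi_\pi(x,y_j)\le q_j(z)-N\|x-z\|\le q_j(x).$$
The functions $\Phi_\pi$ are equi-Lipschitz and convex in $y$, so $g$ is Lipschitz and convex in $y$.

Finally, let $\pi,\pi'$ and $\sigma\in[0,1]$ be given. Form $\pi''$ by combining, with coefficients $\sigma$ and $1-\sigma$, the two systems of weights and the two vectors $\lambda_0u$, $\lambda_0'u'$. By concavity of $f(\cdot,y)$, for all $x,x',y$,
$$\Phi_{\pi''}(\sigma x+(1-\sigma)x',y)\ge\sigma\Phi_\pi(x,y)+(1-\sigma)\Phi_{\pi'}(x',y).\tag{2.3}$$
Hence $g$ is concave in $x$. □

**Theorem 2.1.** *For every $f\in\mathcal F$,*
$$\operatorname{dist}(f,\mathcal W)=\operatorname{dist}(f,\mathcal V)=\tfrac12\gamma(f).$$
*This is also the distance from $f$ to the set of Lipschitz elements of $\mathcal W$.*

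*Proof.* By (2.1), all three distances are at least $\gamma(f)/2$. For the reverse inequality we may assume, by Lemma 2.1, that $f$ is Lipschitz. Take any $(\bar x,\bar y)\in C\times D$ and put
$$r=\tfrac12\omega_f(\bar x,\bar y),\qquad v=\alpha_f(\bar x)+r=\beta_f(\bar y)-r.$$
Apply Lemma 2.2 to the points $\bar x,\bar y$ and the constant functions $p=q=v$. We obtain $g$ with $\|g-f\|_\infty\le r$ and $g(\cdot,\bar y)\le v\le g(\bar x,\cdot)$. For $\varepsilon>0$ let
$$h(x,y)=g(x,y)+\varepsilon\|y-\bar y\|-\varepsilon\|x-\bar x\|.$$
Then $\omega_h(\bar x,\bar y)=0$ and $\omega_h(x,y)\ge\varepsilon(\|x-\bar x\|+\|y-\bar y\|)$. So $h\in\mathcal W$, by (2.1) and Proposition 1.1. It remains to let $\varepsilon\to0$ and $\omega_f(\bar x,\bar y)\to\gamma(f)$. □

## 3. Weak compactness and existence of the value

We begin with the positive half of the dichotomy.

**Theorem 3.1.** *If $C$ or $D$ is weakly compact, then $\mathcal F\setminus\mathcal W$ is σ-porous.*

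*Proof.* Each $f\in\mathcal F$ is concave and weakly upper semicontinuous in $x$, and convex and weakly lower semicontinuous in $y$. For such functions, compactness of one of the two sets implies the minimax equality [Si, Corollary 3.3]. Thus (B) always holds, and Propositions 1.1 and 2.1 apply. □

For the negative half we use a form of James's criterion [Ja], whose short proof we recall.

**Lemma 3.1.** *If $C$ is not weakly compact, there are $\theta>0$, points $x_m\in C$ and a bounded sequence $(x_j^*)$ in $X^*$, having $0$ as a weak\* cluster point, such that*
$$\langle x_j^*,x_m\rangle=0\quad(m<j),\qquad\langle x_j^*,x_m\rangle\ge\theta\quad(m\ge j).$$
*If $X$ is separable, we can require that $x_j^*\to0$ weak\*.*

*Proof.* The weak\* closure of $C$ in $X^{**}$ contains some $\xi\notin X$. Let $0<\theta<\operatorname{dist}(\xi,X)$. Suppose the terms of index less than $m$ are chosen, and let $M=\operatorname{span}\{x_1,\dots,x_{m-1}\}$. The norm of $\xi$ on $M^\perp$ is $\operatorname{dist}(\xi,M)>\theta$. So there is $x_m^*\in M^\perp$ of norm one with $\langle\xi,x_m^*\rangle>\theta$. Then choose $x_m\in C$ with $\langle x_j^*,x_m\rangle>\theta$ for $j\le m$.

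A weak\* cluster point of $(x_j^*)$ vanishes at every $x_m$, and we subtract it from all the $x_j^*$. If $X$ is separable, bounded subsets of $X^*$ are weak\* metrizable, and we pass to a common subsequence of the two sequences. □

Call $f$ *normalized* if $(0,0)\in C\times D$ and $f(x,0)\le0\le f(0,y)$ for all $x,y$. A function with a saddle point becomes normalized after translating $C,D$ and subtracting a constant. If $f$ is normalized and $\kappa\in[0,1]$, then
$$f(\kappa x,y)\ge\kappa f(x,y),\qquad f(x,\kappa y)\le\kappa f(x,y).\tag{3.1}$$

**Theorem 3.2.** *If neither $C$ nor $D$ is weakly compact, then $\mathcal V$, and hence $\mathcal W$, is nowhere dense in $\mathcal F$.*

*Proof.* The set $\mathcal V$ is closed. By Theorem 2.1, it is enough to approximate a normalized Lipschitz function $f$ by functions with positive gap.

Take $x_m,x_j^*$ from Lemma 3.1 for $C$, and $y_j,y_m^*$ for $D$, with a common $\theta$. Then
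$$\langle x_j^*,x_m\rangle+\langle y_m^*,y_j\rangle\ge\theta\qquad\text{for all }m,j.$$
For $\delta\in(0,1)$ put
$$p_m(y)=\tfrac12\theta\delta^2-\delta\langle y_m^*,y\rangle,\qquad q_j(x)=-\tfrac12\theta\delta^2+\delta\langle x_j^*,x\rangle.$$
We have $p_m(\delta y_j)\le q_j(\delta x_m)$. By (3.1) and boundedness, there is $M$, independent of $\delta,m,j$, such that
$$p_m\le f(\delta x_m,\cdot)+M\delta\ \text{ on }D,\qquad q_j\ge f(\cdot,\delta y_j)-M\delta\ \text{ on }C.$$
Lemma 2.2, applied at the points $\delta x_m$ and $\delta y_j$, gives $g\in\mathcal F$ with $\|g-f\|_\infty\le M\delta$. Since $0$ is a weak\* cluster point of both sequences of functionals,
$$\beta_g\ge\sup_mp_m\ge\tfrac12\theta\delta^2,\qquad\alpha_g\le\inf_jq_j\le-\tfrac12\theta\delta^2.$$
Thus $\gamma(g)\ge\theta\delta^2>0$. □

**Corollary 3.1.** *If neither $C$ nor $D$ is weakly compact, then for all $f$ in a residual subset of $\mathcal F$ the function $\alpha_f$ has a unique maximizer $\bar x$, the function $\beta_f$ has a unique minimizer $\bar y$, and $\alpha_f(\bar x)<\beta_f(\bar y)$.*

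*Proof.* Under (A), the nested closed sets $\omega_f^a$ shrink to a single point. Apply Proposition 2.1 and Theorem 3.2. □

## 4. Porosity when one of the sets is separable

At distance $r$ from $f$, the preceding proof creates a gap of order $r^2$, with a constant depending on $f$, $C$ and $D$. This is too small for porosity. By (2.1), the largest gap one can hope for at distance $r$ from $\mathcal V$ is $2r$. We now show that a fixed fraction of it is always reached.

**Theorem 4.1.** *Suppose that neither $C$ nor $D$ is weakly compact, and that one of them is separable. Then for every $f\in\mathcal F$ and every $r>0$ there is $g\in\mathcal F$ with*
$$\|g-f\|_\infty\le r,\qquad\gamma(g)\ge\frac r{26}.$$
*In particular, $\mathcal V$ and $\mathcal W$ are porous.*

By transposition we assume that $D$ is separable. The theorem will follow from a special case.

**Proposition 4.1.** *Under these assumptions, let $f\in\mathcal F$ be normalized and $L$-Lipschitz. Then there is $g\in\mathcal F$ with $\|g-f\|_\infty\le1$ and $\gamma(g)\ge c:=1/25$.*

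We argue by contradiction, so until the proposition is proved we assume
$$\gamma(g)<c\quad\text{for all }g\in\mathcal F\text{ with }\|g-f\|_\infty\le1.\tag{H}$$
We shall consider sequences of linear minorants of the functions $f(x,\cdot)+1$. Hypothesis (H) will allow us to reverse their asymptotic slope and enlarge it by a factor greater than three. This will contradict the boundedness of $f$.

Replacing $Y$ by the closed span of $D$, we assume that $Y$ is separable. Call a pair $(x,b)\in C\times Y^*$ *safe* if
$$f(x,y)+\langle b,y\rangle\ge-1\qquad\text{for all }y\in D.$$
The safe pairs form a convex set containing $(0,0)$. By (3.1), if $f(x,\cdot)+b\ge-1-\varepsilon$ on $D$, then $(x,b)/(1+\varepsilon)$ is safe.

Let $P$ be the set of all $(\xi,b)\in X^{**}\times Y^*$ with the following property: for every weak\* neighborhood $U$ of $\xi$, every finite $A\subset D$ and every $\varepsilon>0$, there is $w\in C\cap U$ such that
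$$f(w,y)+\langle b,y\rangle>-1-\varepsilon\qquad\text{for all }y\in A.$$
Directly from the definition, $P$ is convex, is closed in the product of the weak\* topologies, and contains the safe pairs. Its projection on $X^{**}$ lies in the weak\* closure of $C$, and so is bounded.

**Lemma 4.1.** *If $(\xi,b)\in P$ and $\operatorname{dist}(\xi,X)<\delta$, there is $x\in C$ such that $\|x-\xi\|<2\delta$ and $(x,b)/(1+2L\delta)$ is safe.*

*Proof.* Take $z\in X$ with $\|z-\xi\|<\delta$. For $y\in D$ and $\varepsilon>0$, the convex set
$$C_{y,\varepsilon}=\{w\in C:f(w,y)+\langle b,y\rangle\ge-1-\varepsilon\}$$
has $\xi$ in its weak\* closure. It meets the open ball $B(z,\delta)$. Otherwise some $x^*$ of norm one would satisfy $\langle x^*,w-z\rangle\ge\delta$ on $C_{y,\varepsilon}$, giving $\|\xi-z\|\ge\delta$.

In particular we can fix $x\in C\cap B(z,\delta)$. This point is within $2\delta$ of every $C_{y,\varepsilon}$, so $f(x,\cdot)+b\ge-1-2L\delta$ on $D$. □

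We next fix two functionals which witness the lack of weak compactness. Take $(x_j^*)$ from Lemma 3.1 for $C$, scaled so that $\|x_j^*\|\le1$, and a free ultrafilter $\mathcal U$ along which $x_j^*\to0$ weak\*. Put
$$\varphi(\xi)=\lim_{j\to\mathcal U}\langle\xi,x_j^*\rangle\quad(\xi\in X^{**}),\qquad\rho=\sup\{|\varphi(\xi)|:(\xi,0)\in P\}.$$
The functional $\varphi$ is linear, and $|\varphi(\xi)|\le\operatorname{dist}(\xi,X)$. It is positive at any weak\* cluster point $\xi_0$ of the points given by Lemma 3.1. For small $\delta>0$ all pairs $(\delta x,0)$, $x\in C$, are safe by (3.1), so $(\delta\xi_0,0)\in P$. Therefore
$$0<\rho<\infty.$$
Apply Lemma 3.1 also to $D$, obtaining points $y_j$ and a weak\* null sequence $(y_m^*)$. Let $\eta\in Y^{**}$ be a weak\* cluster point of $(y_j)$. Then $\inf_m\langle\eta,y_m^*\rangle>0$.

From now on $(x_m)$ denotes an arbitrary sequence in $C$. A sequence of safe pairs $(x_m,b_m)$ is *admissible* if $b_m\to0$ weak\*, and if $\langle\eta,b_m\rangle$ and each $\langle x_j^*,x_m\rangle$ converge as $m\to\infty$. Its *type* is the pair
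$$s=\lim_{j\to\mathcal U}\lim_m\langle x_j^*,x_m\rangle,\qquad t=\lim_m\langle\eta,b_m\rangle.$$
Weak\* null sequences are bounded. Hence every sequence of safe pairs with $b_m\to0$ weak\* has an admissible subsequence.

Given an admissible sequence, let $K_n$ be the weak\* closed convex hull of $\{x_m:m\ge n\}$ in $X^{**}$, and call $K=\bigcap_nK_n$ its *core*. Deleting finitely many terms changes neither the type nor the core. Every $\xi\in K$ satisfies
$$(\xi,0)\in P,\qquad\langle\xi,x_j^*\rangle=\lim_m\langle x_j^*,x_m\rangle,\qquad\varphi(\xi)=s.\tag{4.1}$$
For the first assertion, given $U,A,\varepsilon$, choose $n$ with $|b_m|<\varepsilon$ on $A$ for $m\ge n$, and take $w\in U\cap\operatorname{conv}\{x_m:m\ge n\}$. The other two are immediate.

Let $\Lambda\subset\mathbb R^2$ be the set of types of admissible sequences. It is convex and contains $(0,0)$. Let $\Theta$ be its projection on the second coordinate.

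**Lemma 4.2.** *The set $\Theta$ is bounded below and contains a positive number. Moreover, there is $(s_1,t_1)\in\Lambda$ with $|s_1|>\frac34\rho$.*

*Proof.* If $(x,b)$ is safe, then $b\ge-1-\|f\|_\infty$ on $D$, so $\langle\eta,b\rangle\ge-1-\|f\|_\infty$. For small $\delta>0$ the pairs $(0,\delta y_m^*)$ are safe, and an admissible subsequence has $t>0$.

For the last assertion take $(\xi,0)\in P$ with $|\varphi(\xi)|>\frac34\rho$. Let $D_m$ be an increasing sequence of polytopes in $D$, containing $0$ and with union dense in $D$. Using a sufficiently fine finite net in $D_m$, we find $x_m\in C$ with
$$f(x_m,\cdot)\ge-1-\tfrac1m\ \text{ on }D_m,\qquad|\langle\xi-x_m,x_j^*\rangle|<\tfrac1m\quad(j\le m).$$
The convex function $f(x_m,\cdot)+1+\frac1m$, extended by $+\infty$ outside $D$, majorizes the continuous concave function $-L\operatorname{dist}(\cdot,D_m)$ on $Y$. By the Hahn–Banach theorem there is a continuous affine function $h_m$ between them. It is $L$-Lipschitz, it is nonnegative on $D_m$, and $0\le h_m(0)\le2$.

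Since $Y$ is separable, along a subsequence $h_m$ converges pointwise to a continuous affine function $h$, and $h\ge0$ on $D$. Write $h_m-h=\varepsilon_m-b_m$, with $\varepsilon_m\in\mathbb R$ and $b_m\in Y^*$. Then $\varepsilon_m\to0$ and $b_m\to0$ weak\*. As $h_m-h\le h_m$ on $D$,
$$f(x_m,\cdot)+b_m\ge-1-\tfrac1m-|\varepsilon_m|\quad\text{on }D.$$
So the pairs $(x_m,b_m)/(1+\frac1m+|\varepsilon_m|)$ are safe. An admissible subsequence has $s=\varphi(\xi)$. □

The next lemma is where (H) enters.

**Lemma 4.3.** *Let $(x_m,b_m)_{m\ge1}$ be admissible, with core $K$, and let $\varepsilon>0$. There are numbers $\lambda_m\ge0$ and $\mu\ge0$, and points $\xi\in K$ and $\zeta\in X^{**}$, such that*
$$1-c\le\mu+\sum_{m\ge1}\lambda_m\le1,\qquad\Big(\zeta,-\sum_{m\ge1}\lambda_mb_m\Big)\in cP,\qquad\operatorname{dist}(\mu\xi+\zeta,X)<\varepsilon.$$

*Proof.* Apply Lemma 2.2 with $r=1$, $N>\max\{L,c/\varepsilon\}$, the points $x_m$, the functions $p_m=-b_m$, and no $q_j$. The resulting $g$ satisfies $\beta_g\ge\sup_m(-b_m)\ge0$. By (H), there is $\bar x\in C$ with $\alpha_g(\bar x)>-c$.

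Let $A\subset D$ be finite, with $0\in A$. We claim that a single $\pi$ satisfies
$$\Phi_\pi(\bar x,y)>-c\qquad\text{for all }y\in A.\tag{4.2}$$
By (2.3), the vectors of $\mathbb R^A$ lying coordinatewise below some $(\Phi_\pi(\bar x,y))_{y\in A}$ form a convex set. If this set missed $(-c,\infty)^A$, separation would give a probability vector $(\sigma_y)$ with $\sum_y\sigma_y\Phi_\pi(\bar x,y)\le-c$ for all $\pi$. By convexity in $y$, we would get $g(\bar x,\sum_y\sigma_yy)\le-c$, which is false. This proves the claim.

Denote the components of this $\pi$ by $u^A,\lambda_0^A,\lambda_m^A$. Taking $y=0$ in (4.2), and using $f(u^A,0)\le0$, we get
$$\lambda_0^A+N\Big\|\bar x-\lambda_0^Au^A-\sum_{m\ge1}\lambda_m^Ax_m\Big\|<c.\tag{4.3}$$
In particular $w^A:=\lambda_0^Au^A/c$ belongs to $C$. By (3.1) and (4.2),
$$f(w^A,y)-\frac1c\sum_{m\ge1}\lambda_m^A\langle b_m,y\rangle>-1\qquad(y\in A).\tag{4.4}$$

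Direct the sets $A$ by inclusion. Pass to a subnet along which $\lambda_m^A\to\lambda_m$ for every $m\ge0$, and along which
$$cw^A\to\zeta,\qquad\sum_{m\ge1}\lambda_m^Ax_m\to\chi$$
weak\* in $X^{**}$. Put $\mu=1-\sum_{m\ge0}\lambda_m\ge0$. Since $\lambda_0\le c$, the first assertion holds.

Since $b_m\to0$ weak\*, the sums $\sum_{m\ge1}\lambda_m^Ab_m$ converge weak\* to $\sum_{m\ge1}\lambda_mb_m$. Thus (4.4) gives the second assertion.

By compactness of $K_n$, for every $n$ there is $\xi_n\in K_n$ with
$$\chi-\sum_{1\le m<n}\lambda_mx_m=\Big(\mu+\sum_{m\ge n}\lambda_m\Big)\xi_n.$$
A weak\* cluster point $\xi$ of $(\xi_n)$ lies in $K$ and satisfies $\chi=\mu\xi+\sum_{m\ge1}\lambda_mx_m$. This series converges in $X$, and (4.3) yields $\|\bar x-\zeta-\chi\|\le c/N<\varepsilon$. The third assertion follows. □

We now apply Lemma 4.3 twice. The first application reverses the sign of $t$, and the second shows that its size has grown.

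**Lemma 4.4.** *If $(s,t)\in\Lambda$ and $|s|\ge\rho/4$, then $-\frac{19}6t\in\Theta$.*

*Proof.* *Step 1.* Let $(x_m,b_m)$ be admissible of type $(s,t)$, with core $K$. Apply Lemma 4.3 to the tail $m\ge n$, with $\varepsilon=1/n$. We get $\mu_n\ge0$, $\xi_n\in K$, $\zeta_n\in X^{**}$, and a combination $b_n'$ of the $b_m$, $m\ge n$, with nonnegative weights of sum $\ell_n$.

Passing to a subsequence, let $\mu_n\to\mu$ and $\ell_n\to\ell$, and put $\nu=\mu+c$. Then $\ell\ge1-\nu$, $b_n'\to0$ weak\*, and $\langle\eta,b_n'\rangle\to\ell t$. Moreover
$$(\zeta_n,-b_n')\in cP,\qquad\operatorname{dist}(\mu\xi_n+\zeta_n,X)\to0,\qquad\varphi(\zeta_n)\to-\mu s,\tag{4.5}$$
where the last relation follows from the second and (4.1).

Since $(\xi_n,0)\in P$, convexity gives $(\mu\xi_n+\zeta_n,-b_n')\in\nu P$. By Lemma 4.1 there are safe pairs $(\tilde x_n,\tilde b_n)$ and numbers $\kappa_n\in(0,1]$, with $\kappa_n\to1$, such that
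$$\|\nu\tilde x_n-\mu\xi_n-\zeta_n\|\to0,\qquad\nu\tilde b_n=-\kappa_nb_n'.\tag{4.6}$$
After passing to a further subsequence, $(\tilde x_n,\tilde b_n)$ is admissible. Its type has the form $(\tilde s,-\ell t/\nu)$.

Let $\zeta$ be a weak\* cluster point of $(\zeta_n)$. Since $P$ is closed, $(\zeta,0)\in cP$. By (4.1), $\langle\xi_n,x_j^*\rangle$ does not depend on $n$, so (4.6) gives
$$\nu\lim_n\langle x_j^*,\tilde x_n\rangle=\mu\lim_m\langle x_j^*,x_m\rangle+\langle\zeta,x_j^*\rangle$$
for every $j$. Taking the limit along $\mathcal U$,
$$|\nu\tilde s-\mu s|=|\varphi(\zeta)|\le c\rho.\tag{4.7}$$

*Step 2.* We show that $\mu\le1/5$. Fix $\varepsilon>0$. Apply Lemma 4.3 to a tail of $(\tilde x_n,\tilde b_n)$ on which $|\kappa_n\varphi(\zeta_n)+\mu s|<\varepsilon$. We get weights $\tilde\lambda_n$ of sum $\tilde\ell$, a number $\tilde\mu\ge0$ and a point $\tilde\zeta$ with
$$1-c\le\tilde\mu+\tilde\ell\le1,\qquad\Big(\tilde\zeta,-\sum_n\tilde\lambda_n\tilde b_n\Big)\in cP,\qquad|\varphi(\tilde\zeta)+\tilde\mu\tilde s|<\varepsilon.$$
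Consider
$$\nu\Big(\tilde\zeta,-\sum_n\tilde\lambda_n\tilde b_n\Big)+\sum_n\tilde\lambda_n\kappa_n(\zeta_n,-b_n').$$
The series converge in norm. This pair belongs to $c(\nu+\tilde\ell)P$, because $P$ is closed, convex and contains $(0,0)$. By (4.6), its second component is zero. The definition of $\rho$ therefore gives
$$\Big|\nu\varphi(\tilde\zeta)+\sum_n\tilde\lambda_n\kappa_n\varphi(\zeta_n)\Big|\le c(\nu+\tilde\ell)\rho,$$
and hence
$$|\tilde\mu\nu\tilde s+\tilde\ell\mu s|\le c(\nu+\tilde\ell)\rho+3\varepsilon.$$
Together with (4.7), this yields
$$(\tilde\mu+\tilde\ell)\,\mu|s|\le c(\nu+\tilde\ell+\tilde\mu)\rho+3\varepsilon.$$
Divide by $\tilde\mu+\tilde\ell\ge1-c$ and let $\varepsilon\to0$. Since $c=1/25$,
$$\frac{\mu\rho}4\le\mu|s|\le c\rho\Big(1+\frac{\mu+c}{1-c}\Big)=\frac{(1+\mu)\rho}{24}.$$
As $\rho>0$, we get $\mu\le1/5$.

Thus $\nu\le6/25$, and $\ell/\nu\ge(1-\nu)/\nu\ge19/6$. The interval $\Theta$ contains $0$ and $-\ell t/\nu$, so it contains $-\frac{19}6t$. □

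*Proof of Proposition 4.1.* Take $(s_1,t_1)$ from Lemma 4.2, and let $(s,t)\in\Lambda$. Either $|s|\ge\rho/4$, or $|s+s_1|/2\ge\rho/4$. Apply Lemma 4.4 to $(s,t)$ in the first case, and to the midpoint of $(s,t)$ and $(s_1,t_1)$ in the second. We obtain
$$-\tfrac{19}6\,t\in\Theta\qquad\text{or}\qquad-\tfrac{19}{12}(t+t_1)\in\Theta.\tag{4.8}$$
Since $\Theta$ is bounded below, (4.8) shows that it is also bounded above. So $\tau=\sup\{|t|:t\in\Theta\}$ is finite, and it is positive by Lemma 4.2.

Lemma 4.4 gives $|t_1|\le\frac6{19}\tau$. By (4.8), every $t\in\Theta$ then satisfies
$$|t|\le\tfrac{12}{19}\tau+|t_1|\le\tfrac{18}{19}\tau.$$
This contradicts the definition of $\tau$. Hence (H) is false. □

*Proof of Theorem 4.1.* If $\gamma(f)\ge r/26$, take $g=f$. Otherwise Theorem 2.1 gives a Lipschitz $f_1\in\mathcal W$ with $\|f_1-f\|_\infty<r/52$. We may assume that $f_1$ is normalized. Put $r_1=25r/26$, apply Proposition 4.1 to $f_1/r_1$, and multiply the resulting function by $r_1$. We get $g$ with $\|g-f_1\|_\infty\le r_1$ and $\gamma(g)\ge r_1/25=r/26$. Then $\|g-f\|_\infty\le r$.

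By (2.1), the open ball of radius $r/52$ about $g$ misses $\mathcal V$. It lies in the ball of radius $2r$ about $f$, so $\mathcal V$ is porous. □

**Remark 4.1.** We have not tried to optimize the constant. We do not know whether Theorem 4.1 holds when both sets are nonseparable. In that case we have only the nowhere density given by Theorem 3.2.

## 5. Concave/convex functions on whole spaces

In this section $C=X$ and $D=Y$ are nonzero Banach spaces, with closed unit balls $B_X,B_Y$. Let $\mathcal G$ be the set of concave/convex functions on $X\times Y$ which are bounded on bounded sets. Such functions are Lipschitz on bounded sets, so the restriction $f|_k$ of $f\in\mathcal G$ to $kB_X\times kB_Y$ belongs to $\mathcal F_k:=\mathcal F(kB_X,kB_Y)$. We give $\mathcal G$ the complete metric
$$d(f,g)=\sum_{k\ge1}2^{-k}\min\{1,\|(f-g)|_k\|_\infty\}$$
of uniform convergence on bounded sets.

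**Theorem 5.1.** *If $X$ or $Y$ is reflexive, then $S(f)$ is well-posed for all $f$ in a dense $G_\delta$ subset of $\mathcal G$. If neither is reflexive, then $0<\gamma(f)<\infty$ for all $f$ in an open dense subset of $\mathcal G$.*

*Proof.* We first reduce to bounded sets. For $0<R_1<R_2$ and $\delta>0$, let $\mathcal O(R_1,R_2,\delta)$ be the set of $f\in\mathcal G$ such that
$$\sup\{f(x,y)-f(0,y):\|x\|=R_2,\ \|y\|\le R_1\}<0,\tag{5.1}$$
$$\inf_{\|y\|=R_1}f(0,y)>\sup_{\|x\|\le R_2}f(x,0)+\delta,\tag{5.2}$$
and such that $f^\top$ satisfies the corresponding two conditions. These sets are open. Their union $\mathcal O$ contains $f+\varepsilon(\|y\|^2-\|x\|^2)$ whenever $f\in\mathcal G$ is Lipschitz and $\varepsilon>0$, as one sees by taking $R_1$ large. By Lemma 2.1, $\mathcal O$ is dense.

Let $f\in\mathcal O(R_1,R_2,\delta)$ and $k\ge R_2$. By (5.1) and concavity, $\beta_f(y)=\beta_{f|_k}(y)$ for $\|y\|\le R_1$, and the supremum in (5.2) equals $\beta_f(0)$. By (5.2) and convexity, $f(0,y)>\beta_f(0)+\delta$ for $\|y\|\ge R_1$. Thus outside $R_1B_Y$ both $\beta_f$ and $\beta_{f|_k}$ exceed their common value at $0$ by more than $\delta$. Arguing likewise for $f^\top$, we obtain
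$$\gamma(f)=\gamma(f|_k),\qquad\omega_f^a=\omega_{f|_k}^a\quad(0<a<\delta).\tag{5.3}$$
In particular, $\gamma$ is finite and continuous on $\mathcal O$.

Every nonempty open subset of $\mathcal G$ contains a set of the form
$$\mathcal N=\{g\in\mathcal G:\|(g-f)|_k\|_\infty<\varepsilon\}\subset\mathcal O(R_1,R_2,\delta),\qquad k\ge R_2.$$
By Lemma 2.1, every open dense subset of $\mathcal F_k$ contains $g|_k$ for some $g\in\mathcal N$.

Suppose that neither space is reflexive. By Theorem 3.2, the set $\{\gamma>0\}$ is open and dense in $\mathcal F_k$. By (5.3), some $g\in\mathcal N$ has $\gamma(g)>0$. Hence the open set $\{g\in\mathcal O:\gamma(g)>0\}$ is dense.

Suppose now that one space is reflexive. Then $\gamma=0$ on $\mathcal O$, by (5.3) and Sion's theorem. For each $n$ consider the condition
$$\operatorname{diam}T_g^a<1/n\quad\text{for some }a>0.\tag{5.4}$$
It defines an open set, both in $\mathcal G$ and in $\mathcal F_k$, because $T_h^{a/2}\subset T_g^a$ when $d(g,h)\le a/2$. In $\mathcal F_k$ this set is dense, by Proposition 2.1. So there are $g\in\mathcal N$ and $a_0>0$ with $\operatorname{diam}T_{g|_k}^{a_0}<1/n$.

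If $a<\min\{a_0,\delta\}$ is small enough, every $h\in\mathcal G$ with $d(g,h)\le a$ lies in $\mathcal N$ and satisfies $\|(h-g)|_k\|_\infty\le a_0$. Then (5.3) gives $T_g^a\subset T_{g|_k}^{a_0}$. Thus (5.4) holds on an open dense subset of $\mathcal G$. On the intersection of all these sets with $\mathcal O$, both (A) and (B) hold, and Proposition 1.1 completes the proof. □
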